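# Universal Archives for Submodular Maximization with Dynamic Cost Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We present a deterministic algorithm, **rank-SMC**, for monotone submodular maximization when the cost constraint changes over time. It sees neither the costs nor the budget, only the ranking of the $n$ elements from cheap to expensive. It builds one archive that contains a feasible $(1-1/e-\epsilon)$-approximation for *every* cost function consistent with the ranking and *every* budget. The same archive serves every non-additive constraint that survives deleting an element or replacing it by a cheaper one. If feasible sets have at most $K$ elements, the number of evaluations is $n\log n\cdot(2K)^{O(\epsilon^{-2}\log(1/\epsilon))}$, and none is needed after the constraint changes. The constant $1-1/e$ is optimal. We also prove that the exponent must be $\Omega(1/\epsilon)$, and that the ratio $1-1/e$ itself, attainable for any one knapsack, requires exponential resources here. As a consequence of the algorithm, submodular maximization over any of these constraints reduces to linear maximization at a loss of $1-1/e-\epsilon$.

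## 1 Introduction

A set function $f$ on a ground set $V$ is submodular if the gain from adding an element never grows as the set grows. It is monotone if this gain is never negative. In Submodular Maximization with Cost constraints (SMC), each element $v$ has a cost $c(v)$, and one seeks a set of maximum value whose total cost is at most a budget $\beta$. Sviridenko (2004) obtained the ratio $1-1/e$ for SMC, and Jiang et al. (2026) obtain it with $O(n^2)$ evaluations. Polynomially many evaluations cannot give a better constant (Nemhauser & Wolsey, 1978).

Evolutionary algorithms approach SMC by maintaining an archive of solutions. POMC (Qian et al., 2017) and EAMC (Bian et al., 2020) were shown to guarantee $\frac12(1-1/e)$. Zhu, Basu and Pavan (2024) reached $1/2$ with evo-SMC. Liu & Qian (2025) then proved $1/2$ for POMC and $0.6174$ for their algorithm EPOL.

A main reason to keep an archive is that the constraint may change. The archive of POMC serves all budgets in a range, with ratio $\frac12(1-1/e)$ (Roostapour et al., 2022; see also Bian et al., 2021). Zhu, Basu and Pavan observe that their surrogate function does not involve the budget, and they ask for algorithms that adapt to dynamic cost constraints.

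The known guarantees let the budget move but keep the costs fixed. When prices move, even the exact Pareto front can become useless. Take an additive $f$ with $n/2$ elements of value 1 and cost 1, and $n/2$ elements of value 3 and cost 2. Every Pareto-optimal set with two or more elements contains an expensive one. Let $\beta=n/2$, and raise the second price above $\beta$. The best feasible member of the old front now has value 1, while the optimum is $n/2$.

In this example the *order* of the prices did not change. We ask whether a small archive, built from this order alone, can be ready for all prices and budgets at the optimal ratio.

### 1.1 Our Contributions

We show that it can. We also allow a partial ranking, in which $V$ is split into $w$ ranked chains and nothing is known across chains. A complete ranking has $w=1$.

**An archive with the optimal ratio (Theorem 3).** Algorithm rank-SMC makes $n\log n\cdot(2K)^{O(w\epsilon^{-2}\log(1/\epsilon))}$ evaluations. For every set $O$ of at most $K$ elements, its archive contains a set that is element by element no more expensive than $O$ and has value at least $(1-1/e-\epsilon)f(O)$.

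**Lower bounds (Theorems 7 and 10).** With subexponentially many evaluations, such an archive needs $n^{\Omega(w/\epsilon)}$ sets. This holds for every algorithm, evolutionary or not, even if prices drift only by a factor $1+O(\epsilon)$. The same number of feasibility tests is needed for a *single* constraint of our class. Exponential dependence on $w$ is necessary for any constant ratio.

**Static consequences (Section 5).** We obtain the optimal ratio for norm budgets, ordered chance constraints and other non-additive constraints. We also get a short deterministic $(1-1/e-\epsilon)$-approximation for submodular multiple knapsack.

*Table 1: Guarantees of archive-based algorithms.*

| Algorithm | Ratio | Allowed to change |
|---|---|---|
| POMC (Roostapour et al., 2022) | $\frac12(1-1/e)$ | the budget |
| evo-SMC (Zhu et al., 2024) | $1/2$ | stated for one constraint |
| EPOL (Liu & Qian, 2025) | $0.6174$ | stated for one constraint |
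| rank-SMC (this work) | $1-1/e-\epsilon$ | everything except the ranking |

The results are theoretical. The exponent is large, and rank-SMC builds its archive by greedy steps rather than bitwise mutation.

### 1.2 Additional Related Work

The closest earlier result concerns additive $f$. In their scheme for multiple knapsack, Chekuri & Khanna (2005) guess the profit drawn from each of $O(\log n/\epsilon)$ classes and take the smallest items of each class. The resulting polynomial list depends only on the order of the sizes. To our knowledge, no such list with the optimal ratio was known for submodular $f$.

Our algorithm uses their count of the guesses and four other known ideas:

- Ene & Nguyen (2019) guess a marginal gain and select the cheapest element that attains it.
- Fairstein et al. (2020) group bins into levels of geometrically growing size. We group the elements of an unknown solution similarly.
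- Streeter, Golovin and Krause (2009) introduced the randomly colored table.
- Badanidiyuru & Vondrák (2014) compare the gain of a round with the marginals at its end.

The hard functions of Section 4 hide a random set, in the manner of Nemhauser & Wolsey (1978) and Mirrokni, Schapira and Vondrák (2008).

Vombatkere & Terzi (2026) approximate the Pareto frontier for a fixed cost function. Wigney & Neumann (2026) study multitask Pareto optimization with dynamic constraints. Gupta, Moondra and Singh (2025) construct small portfolios for families of objectives, whereas we fix the objective and vary the constraint.

**Organization.** Section 2 gives the definitions. Section 3 presents and analyzes the algorithm, and Section 4 proves the lower bounds. Section 5 gives applications, and Section 6 concludes.

## 2 Preliminaries

Throughout, $|V|=n$, and $f:2^V\to\mathbb R_{\ge0}$ is monotone and submodular with $f(\emptyset)=0$. We write $f(v)=f(\{v\})$ and $f(Y\mid X)=f(X\cup Y)-f(X)$.

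**Definition 1 (Ranking and dominance).** A *ranking of width $w$* is a partition of $V$ into $w$ chains, each linearly ordered from cheap (low) to expensive (high). We write $X\preceq O$ if some injection $X\to O$ maps every element to itself or to a higher element of its chain.

**Definition 2 (Rank-respecting constraint).** A nonempty family $\mathcal I\subseteq 2^V$ is *rank-respecting* if $O\in\mathcal I$ and $X\preceq O$ imply $X\in\mathcal I$.

A cost function $c\ge 0$ is *consistent* with the ranking if it is nondecreasing along each chain. In that case $\{X:c(X)\le\beta\}$ is rank-respecting for every $\beta\ge 0$.

**Problem 1 (Universal archive).** Given $f$, a ranking and an integer $K\ge 1$, find a family $\mathcal A\subseteq2^V$ such that for every $O$ with $|O|\le K$, some $X\in\mathcal A$ satisfies $X\preceq O$ and $f(X)\ge\rho f(O)$. We call such a family *$\rho$-universal*.

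For any rank-respecting constraint whose sets have size at most $K$, the best feasible member of $\mathcal A$ is then a $\rho$-approximation. One may always take $K=n$.

We use two standard facts.

**Lemma 1 (Nemhauser, Wolsey and Fisher, 1978).** Let $g$ be monotone and submodular with $g(\emptyset)=0$, and let $O\subseteq U$ with $|O|\le k$. Build $Y$ from $\emptyset$ by adding, $b$ times, an element of $U$ of largest marginal gain. Then $g(Y)\ge(1-(1-1/k)^b)\,g(O)$.

**Lemma 2 (Chernoff bound; Hoeffding, 1963).** Let $Z$ be the sum of a fixed number of values drawn uniformly without replacement from a list of numbers in $[0,1]$. If $t\ge6\,\mathbb E[Z]$, then $\Pr[Z\ge t]\le2^{-t}$.

**Oracles.** We access $f$ through a value oracle and count evaluations. The archive stores the value of each member. Choosing the best member for a new constraint therefore requires only feasibility tests.

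## 3 An Archive Algorithm rank-SMC

Fix $\epsilon\in(0,1/2]$, and let $R$ be the power of two in $[11/\epsilon,\,22/\epsilon)$. We first describe the objects used by the algorithm.

**Groups and slots.** Let $L=\lfloor\log_2K\rfloor+1$. For each chain and each level $\ell=0,\dots,L-1$, create $R$ *groups* of capacity $2^\ell$. There are $m=wRL$ groups in total, and we write $k_j\le K$ for the capacity of group $j$. Group $j$ has $s_j=\min\{k_j,R\}$ *slots*, each of capacity $b_j=k_j/s_j$.

**Scales and targets.** A *scale* is a number $\tau=2^z$ with $z\in\mathbb Z$. For a scale $\tau$, put
$$V_\tau=\Big\{v:\frac{\tau}{RK}\le f(v)\le\tau\Big\},\qquad f_\tau=\min\{f,\tau\},\qquad \eta=\frac{\tau}{mR^2}.$$
The function $f_\tau$ is monotone and submodular. A *target vector* consists of nonnegative integers $a_{ij}$, for $i\in[R]$ and $j\in[m]$, whose sum is at most $mR^2$.

**Definition 3 (Tables and the surrogate function $\Phi$).** A *table* $T$ has a cell $T_{\sigma,i}\subseteq V_\tau$ for each slot $\sigma$ and each color $i\in[R]$. A *coloring* $\chi$ gives each slot one color and selects the set $T(\chi)=\bigcup_\sigma T_{\sigma,\chi(\sigma)}$. For a uniformly random coloring, define
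$$\Phi(T)=\mathbb E\,f_\tau(T(\chi)),\qquad \Delta_T(Y)=\mathbb E\,f_\tau(Y\mid T(\chi)).$$

Both expectations are computed exactly, by enumerating the colorings. The function $\Delta_T$ is monotone and submodular, and it can only decrease when cells of $T$ are filled.

The procedure **Fill**$(T,i,j,t)$ returns a copy of $T$ in which the color-$i$ cells of group $j$ have been filled. Let $U$ be the $t$ lowest elements of $V_\tau$ in the chain of group $j$. The procedure visits the slots $\sigma$ of the group one at a time. With $T'$ the current table, it makes $b_j$ greedy steps for $\Delta_{T'}$ over $U$ and writes the result into cell $(\sigma,i)$. For $t=0$ it changes nothing.

```
Algorithm 1: rank-SMC
Input: f, a ranking, K, ε.     Output: an archive A.

1  A ← {∅}
2  for each scale τ with V_τ ≠ ∅ and each target vector a:
3      T ← the empty table
4      for i = 1,…,R and, within round i, for j = 1,…,m with a_ij > 0:
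5          call t successful if Φ(Fill(T,i,j,t)) − Φ(T) ≥ a_ij·η
6          if the largest t is unsuccessful: go to the next pair (τ, a)
7          by binary search, find a successful t with t − 1 unsuccessful
8          T ← Fill(T,i,j,t)
9      add T(χ) to A for every coloring χ
```

Success need not be monotone in $t$. Line 7 only maintains an unsuccessful lower end, initially $0$, and a successful upper end.

**Theorem 3.** Algorithm 1 outputs a $(1-1/e-\epsilon)$-universal archive. The size of the archive and the number of evaluations are both at most
$$n\log(2n)\cdot(2K)^{O(w\epsilon^{-2}\log(1/\epsilon))}.$$

Guessing where the groups of $O$ lie in the ranking would cost $n^{m}$, which is superpolynomial. The algorithm instead guesses how much each group contributes in each round, which costs $2^{O_\epsilon(m)}$. For this to be polynomial, the number of rounds must not grow with $m$. The slots ensure this, because each slot competes against a whole group of $O$.

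We begin by splitting $O$ into groups.

**Lemma 4.** Let $|O|\le K$. There are disjoint, possibly empty sets $O_1,\dots,O_m\subseteq O$, with $O_j$ in the chain of group $j$ and $|O_j|\le k_j$, that have the following properties.

1. $f(\bigcup_jO_j)\ge(1-1/R)f(O)$.
2. For each $j$, let $X_j$ consist of at most $k_j$ elements of that chain, none higher than the highest element of $O_j$, with $X_j=\emptyset$ if $O_j=\emptyset$. Then $\bigcup_jX_j\preceq O$.

*Proof.* In each chain, list the elements of $O$ from high to low as $o_1,o_2,\dots$. Fill the groups of the chain in this order, starting at level $0$. Their total capacity is $R(2^L-1)\ge K$.

Let $Z_r$ be the union, over all chains and levels, of the contents of the $r$-th group of the level. The sets $Z_1,\dots,Z_R$ partition $O$, so submodularity gives
$$\sum_{r=1}^R f(Z_r\mid O\setminus Z_r)\le f(O).$$
Choose $r$ with the smallest term, and empty the groups that form $Z_r$. Let $O_j$ be what remains in group $j$. This proves the first property.

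For the second, fix a chain and list the distinct elements of its sets $X_j$ in group order. Consider a nonempty $O_j$ at level $\ell$, with highest element $o_{p+1}$. The earlier groups have total capacity $p$. The emptied groups at lower levels account for $1+2+\dots+2^{\ell-1}=2^\ell-1$ of this capacity. Hence every element of $X_j$ has a position $q$ in the list with
$$q\le p-(2^\ell-1)+2^\ell=p+1.$$
This element is no higher than $o_{p+1}$, and so no higher than $o_q$. Mapping position $q$ to $o_q$ gives the injection. ∎

The next lemma bounds the gain of one call to Fill.

**Lemma 5.** Suppose that the color-$i$ cells of group $j$ are empty in $T$. Suppose also that the set $U$ of Fill$(T,i,j,t)$ contains a set $O_j$ with $|O_j|\le k_j$. Then
$$\Phi(\mathrm{Fill}(T,i,j,t))-\Phi(T)\ \ge\ \frac{\Delta_T(O_j)}{R+2}.$$

*Proof.* Let $G$ be the left-hand side, and let $W=\Delta_T(O_j)$. Consider the visit to a slot $\sigma$, with current table $T'$ and greedy set $Y$.

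Writing $Y$ into the cell changes the selected set only if $\chi(\sigma)=i$, which has probability $1/R$. In that event, $Y$ is added to the union $S$ of the cells selected in the other slots. The set $S$ is independent of $\chi(\sigma)$ and is always contained in $T'(\chi)$. So $\Phi$ increases by
$$\frac1R\,\mathbb E\,f_\tau(Y\mid S)\ \ge\ \frac1R\,\Delta_{T'}(Y).\tag{1}$$

If $k_j\le R$, the factor in Lemma 1 is $1/k_j=1/s_j$. Otherwise $s_j=R$, and the factor is at least $1-e^{-1/R}\ge1/(R+1)$. In both cases,
$$\Delta_{T'}(Y)\ge\frac{R}{(R+1)s_j}\,\Delta_{T'}(O_j).\tag{2}$$

Finally, monotonicity gives
$$\Delta_{T'}(O_j)=\mathbb E f_\tau(O_j\cup T'(\chi))-\Phi(T')\ \ge\ \mathbb E f_\tau(O_j\cup T(\chi))-\Phi(T)-G=W-G.\tag{3}$$

Combining (1)–(3) and summing over the $s_j$ slots yields $G\ge(W-G)/(R+1)$. This rearranges to the claim. ∎

**Lemma 6.** Let $O_1,\dots,O_m\subseteq V_\tau$, with $O_j$ in the chain of group $j$ and $|O_j|\le k_j$. Put $A=f_\tau(\bigcup_jO_j)-(R+2)m\eta$, and suppose $A\ge0$. For some target vector, the run at scale $\tau$ reaches line 9 with a table $T$ such that:

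1. no element in the cells of group $j$ is higher than the highest element of $O_j$, and these cells are empty if $O_j=\emptyset$;
2. $\Phi(T)\ge(1-1/e-3/R)\,A$.

*Proof.* The run before step $(i,j)$ depends only on the earlier targets, so we may define the targets one at a time. Let $T$ be the table before this step, and set
$$W_{ij}=\Delta_T(O_j),\qquad a_{ij}=\Big\lfloor\frac{W_{ij}}{(R+2)\eta}\Big\rfloor.$$

If $a_{ij}=0$, the cells stay empty. This includes the case $O_j=\emptyset$. Otherwise, let $t^*$ be the position of the highest element of $O_j$ in its chain, counted within $V_\tau$. By Lemma 5, every $t\ge t^*$ is successful. So line 6 does not abandon the run, and line 7 returns some $t\le t^*$. This proves the first property.

Step $(i,j)$ raises $\Phi$ by at least $a_{ij}\eta$, and $0\le\Phi\le\tau$. Hence $\sum a_{ij}\le\tau/\eta=mR^2$, and $a$ is a valid target vector.

Let $T_i$ be the table after round $i$, and let $\Phi_i=\Phi(T_i)$. By submodularity and monotonicity,
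$$\sum_jW_{ij}\ \ge\ \sum_j\Delta_{T_i}(O_j)\ \ge\ \Delta_{T_i}\Big(\bigcup_jO_j\Big)\ \ge\ f_\tau\Big(\bigcup_jO_j\Big)-\Phi_i .$$
Therefore
$$\Phi_i-\Phi_{i-1}\ \ge\ \sum_j\Big(\frac{W_{ij}}{R+2}-\eta\Big)\ \ge\ \frac{A-\Phi_i}{R+2}.$$
Equivalently, $A-\Phi_i\le\frac{R+2}{R+3}(A-\Phi_{i-1})$. Since $\Phi_0=0$,
$$A-\Phi_R\le e^{-R/(R+3)}A\le(1/e+3/R)\,A.\qquad∎$$

**Justification for the $(1-1/e-\epsilon)$-approximation.** Let $|O|\le K$. If $f(O)=0$, the empty set suffices. Otherwise take the scale with $\tau/2<f(O)\le\tau$.

Every element of $O\setminus V_\tau$ has value below $\tau/(RK)$, so $f(O\cap V_\tau)\ge f(O)-\tau/R>0$. Apply Lemma 4 to $O\cap V_\tau$. The resulting sets satisfy
$$f_\tau\Big(\bigcup_jO_j\Big)=f\Big(\bigcup_jO_j\Big)\ge f(O)-2\tau/R.$$
Since $(R+2)m\eta\le2\tau/R$, we have $A\ge f(O)-4\tau/R\ge(1-8/R)f(O)$. The table of Lemma 6 thus has
$$\Phi(T)\ge(1-1/e-11/R)f(O)\ge(1-1/e-\epsilon)f(O).$$

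Some coloring has $f(T(\chi))\ge\Phi(T)$, and $T(\chi)$ is in the archive. It takes at most $s_jb_j=k_j$ elements from group $j$. The first property of Lemma 6 and the second property of Lemma 4 give $T(\chi)\preceq O$.

**Bound on the number of evaluations.** There are $\binom{mR^2+mR}{mR}\le(e(R+1))^{mR}$ target vectors. There are at most $mR$ slots, and hence at most $R^{mR}$ colorings. Since $mR\le wR^2\log_2(2K)$, both numbers are $(2K)^{O(wR^2\log R)}$.

One run calls Fill $O(mR\log(2n))$ times. One call makes at most $K$ greedy steps, each with $O(|V_\tau|R^{mR})$ evaluations. Every element lies in $V_\tau$ for at most $1+\log_2(RK)$ scales, so $\sum_\tau|V_\tau|=O(n\log(RK))$. This sum also bounds the number of scales used. Multiplying these bounds completes the proof of Theorem 3. ∎

## 4 Lower Bounds

In this section we show that the exponent in Theorem 3 must grow with both $1/\epsilon$ and $w$.

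**Theorem 7.** There is a constant $\gamma>0$ with the following property. Let $1\le w\le n^{1/100}$ and $n^{-1/100}\le\epsilon\le1/1600$, and put $N=n^{\gamma w/\epsilon}$. There is a ranking of width $w$ such that the following holds, as $n\to\infty$, for every randomized algorithm that makes at most $2^{n^{1/10}}$ evaluations.

(a) Suppose the algorithm outputs at most $N$ sets. Then for some $f$, with probability $1-o(1)$, there are a consistent cost function and a budget for which none of these sets is a feasible $(1-1/e-\epsilon)$-approximation.

(b) Suppose the algorithm is given one rank-respecting constraint through a membership oracle, makes at most $N$ membership queries, and outputs one set. Then on some instance it finds a feasible $(1-1/e-\epsilon)$-approximation with probability $o(1)$.

Taking $w=1$ and $\epsilon=n^{-1/100}$ shows that the ratio $1-1/e$ requires $2^{n^{\Omega(1)}}$ evaluations or archive members.

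The instance consists of many independent sites. Each site offers a standard and a premium kind of element, and the prices decide which kind is worth buying. A hidden optimum at every site leaves no room for wrong choices.

**The ranking.** Let $\delta=400\epsilon\le1/4$ and $L=\lfloor\ln n/(20\delta)\rfloor$. Each chain has one *site* for each level $\ell=0,\dots,L-1$. There are $m=wL\ge w\ln n/(16000\epsilon)$ sites.

A site $j$ at level $\ell$ has parameter $k_j=\lceil n^{1/4}(1+5\delta)^\ell\rceil\le\sqrt n+1$. It has two blocks $A_j$ and $B_j$, each of $k_j\lceil n^{1/8}\rceil$ elements. Block $A_j$ ranks below $B_j$, and sites of larger level rank below sites of smaller level.

The blocks use $o(n)$ elements. The remaining elements are placed at the top of a chain, contribute no value and always cost 1.

**The objective.** Choose uniformly random $k_j$-subsets $A_j^*\subseteq A_j$ and $B_j^*\subseteq B_j$, and call their elements *hidden*. Define
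$$\psi(z)=\begin{cases}e^{-z}&z\le\epsilon,\\ e^{-\epsilon}\max\{0,1+\epsilon-z\}&z>\epsilon.\end{cases}$$
This function is nonnegative, nonincreasing and convex, and $\psi(z)\le e^{-z}$. For $Y\subseteq A_j\cup B_j$ with $h$ hidden elements and $d$ other elements, let
$$g_j(Y)=\min\{1-e^{-d/k_j}\psi(h/k_j),\ 1-\epsilon\}.$$
Before the truncation at $1-\epsilon$, the marginal gain of either kind of element is nonnegative and nonincreasing in $d$ and $h$. Hence $g_j$ is monotone and submodular, and so is
$$f(X)=\sum_{j=1}^m\Big[(1-\delta)\,g_j\big(X\cap(A_j\cup B_j)\big)+\delta\,g_j(X\cap B_j)\Big].$$

Define $\bar f$ in the same way from $\bar g_j(Y)=\min\{1-e^{-|Y|/k_j},\,1-\epsilon\}$. It does not depend on the hidden sets.

**Lemma 8.** For every fixed $X$ and large $n$, $\Pr[f(X)\ne\bar f(X)]\le2^{-n^{1/5}}$.

*Proof.* Fix $Y\subseteq A_j\cup B_j$. If $|Y|\ge k_j\ln(1/\epsilon)$, then $g_j(Y)=\bar g_j(Y)=1-\epsilon$. Otherwise the two values agree unless $Y$ has more than $\epsilon k_j$ hidden elements.

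In this second case, the expected number of hidden elements of $Y$ in each block is at most $k_j\ln(1/\epsilon)n^{-1/8}\le\epsilon k_j/12$. By Lemma 2, this number reaches $\epsilon k_j/2$ with probability at most $2^{-\epsilon k_j/2}$. Since $\epsilon k_j\ge n^{0.24}$, a union bound over the $2m$ terms of $f$ finishes the proof. ∎

**The costs.** Each pattern $s\in\{0,1\}^m$ defines a cost function $c_s$:

- If $s_j=1$, all elements of site $j$ cost $1/k_j$.
- If $s_j=0$, elements of $A_j$ cost $(1-\delta)/k_j$ and elements of $B_j$ cost $(1+2\delta)/k_j$.

For large $n$, the parameters of consecutive levels differ by a factor of at least $1+4\delta\ge(1+2\delta)/(1-\delta)$. So every $c_s$ is consistent with the ranking. Any two of these cost functions agree within a factor $1+4\delta$.

By Hoeffding's inequality, a Hamming ball of radius $m/4$ contains at most an $e^{-m/8}$ fraction of all patterns. Choose patterns greedily at pairwise distance at least $m/4$, and keep those with the most common number of ones. This gives a code $\mathcal C$ with $|\mathcal C|\ge e^{m/8}/(m+1)$. For $\gamma=10^{-6}$ we have $N=o(|\mathcal C|)$.

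The number $\beta=\sum_j(1-\delta+\delta s_j)\le m$ is the same for all $s\in\mathcal C$. Let $\mathcal I_s=\{X:c_s(X)\le\beta\}$. Take $B_j^*$ where $s_j=1$ and $A_j^*$ where $s_j=0$. This set costs exactly $\beta$, and $\psi(1)\le\epsilon$, so
$$\max_{X\in\mathcal I_s}f(X)\ge(1-\epsilon)\beta.\tag{4}$$

Call $X$ *good* if $\bar f(X)\ge(1-1/e-2\epsilon)\beta$. By (4), any $(1-1/e-\epsilon)$-approximation on which $f$ and $\bar f$ agree is good.

**Lemma 9.** A good set belongs to $\mathcal I_s$ for at most one $s\in\mathcal C$.

*Proof.* Let $H(z)=e^{-z}+z/e-2/e$. This function is convex, with minimum $H(1)=0$, and $H(1/2)>1/20$.

Fix a good set $X$ and a site $j$. Put $x=|X\cap(A_j\cup B_j)|/k_j$ and $y=|X\cap B_j|/k_j\le x$. The site contributes at most $v_j=(1-\delta)(1-e^{-x})+\delta(1-e^{-y})$ to $\bar f(X)$. Its cost is $\kappa_j(1)=x$ if $s_j=1$, and $\kappa_j(0)=(1-\delta)x+3\delta y$ if $s_j=0$. For $b\in\{0,1\}$, define
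$$D_j(b)=(1-2/e)(1-\delta+\delta b)-v_j+\kappa_j(b)/e.$$
Expanding, and using $1-e^{-y}\le y$ in the second line,
$$\begin{aligned}
D_j(1)&=(1-\delta)H(x)+\delta H(y)+\delta(x-y)/e&&\ge(1-\delta)H(x)+\delta(x-y)/10,\\
D_j(0)&=(1-\delta)H(x)+\delta\big(3y/e-1+e^{-y}\big)&&\ge(1-\delta)H(x)+\delta y/10.
\end{aligned}$$
Both quantities are nonnegative. Treating $x\ge1/2$ and $x<1/2$ separately gives
$$D_j(0)+D_j(1)\ge2(1-\delta)H(x)+\delta x/10\ge\delta/20.$$

If $X\in\mathcal I_s$, then
$$\sum_jD_j(s_j)\le(1-2/e)\beta-(1-1/e-2\epsilon)\beta+\beta/e\le2\epsilon m.$$
Suppose this holds for two codewords. They differ at $m/4$ sites or more, so adding the two bounds gives $\delta m/80\le4\epsilon m$. This contradicts $\delta=400\epsilon$. ∎

*Proof of Theorem 7.* For (a), fix the algorithm's random bits and run it on $\bar f$. It evaluates or outputs at most $2^{n^{1/10}}+N\le2^{1+n^{1/10}}$ sets, all independent of the hidden sets. By Lemma 8, with probability $1-o(1)$ the functions $f$ and $\bar f$ agree on all of them. The run on $f$ is then identical.

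By Lemma 9, its output contains a feasible $(1-1/e-\epsilon)$-approximation for at most $N<|\mathcal C|$ of the constraints $\mathcal I_s$. Averaging gives a fixed choice of hidden sets on which the algorithm fails with probability $1-o(1)$.

For (b), let $\mathcal I_0=\bigcup_{s\ne s'\in\mathcal C}(\mathcal I_s\cap\mathcal I_{s'})$. Use the constraint $\mathcal I_0\cup\mathcal I_s$ for a uniformly random $s\in\mathcal C$. Unions and intersections of rank-respecting families are rank-respecting.

Fix the random bits and run the algorithm on $(\bar f,\mathcal I_0)$. A set outside $\mathcal I_0$ belongs to at most one $\mathcal I_s$. So, except with probability $(N+1)/|\mathcal C|$, neither a membership query nor the output lies in $\mathcal I_s\setminus\mathcal I_0$.

Together with Lemma 8, this shows that with probability $1-o(1)$ the run on $(f,\mathcal I_0\cup\mathcal I_s)$ is identical and its output $X$ satisfies $f(X)=\bar f(X)$. Moreover, $X$ is either infeasible or in $\mathcal I_0$. By Lemma 9, no member of $\mathcal I_0$ is good. Averaging again gives a fixed instance. ∎

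The dependence on $w$ persists at every constant ratio, even with unlimited computation.

**Theorem 10.** Let $\rho\in(0,1]$ and $q=\lceil7/\rho\rceil$, and let $wL$ be a multiple of $q$. There is an additive $f$ on $w$ chains, each of $1+q+\dots+q^{L-1}$ elements, for which every $\rho$-universal archive with $K=n$ has at least $2^{6wL/q^2}$ sets.

*Proof.* Each chain has, for $\ell=0,\dots,L-1$, a block of $q^\ell$ elements of value $q^{-\ell}$. Larger blocks rank lower. Let $m=wL$, and let $J$ be a uniformly random set of $m/q$ blocks. An element costs its value if its block is in $J$, and $q$ times its value otherwise. These costs are consistent with the ranking. With budget $m/q$, the optimum is $m/q$.

Fix $X$, and let $x_j\in[0,1]$ be the value it takes from block $j$. If $X$ is feasible for some $J$, then $\sum_jx_j\le m/q$, and so $\mathbb E\sum_{j\in J}x_j\le m/q^2$.

A feasible set gains at most $m/q^2$ outside $J$. A $\rho$-approximation therefore needs $\sum_{j\in J}x_j\ge\rho m/q-m/q^2\ge6m/q^2$. By Lemma 2, this has probability at most $2^{-6m/q^2}$. The archive must serve every $J$, which gives the bound. ∎

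With $L=1$ and $w=n$, this shows that without a ranking every constant ratio needs an archive of size $2^{\Omega(n)}$.

## 5 Applications

Throughout this section, $\epsilon$ and $w$ are fixed and $K=n$. Algorithm 1 then runs in polynomial time.

**Changing prices.** The archive handles any sequence of budgets and consistent cost functions, including one chosen after seeing the archive. The chains may be product categories whose prices move independently.

The order itself may also be perturbed. Suppose each element moves by at most $d$ positions from a reference order. Then elements whose reference positions are congruent modulo $2d+1$ keep their relative order, so $w=2d+1$ suffices.

**Non-additive constraints.** Given a feasibility test, the archive yields a $(1-1/e-\epsilon)$-approximation under each of the following rank-respecting constraints, and under any intersection of them that shares the ranking:

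- a bound on a monotone symmetric norm of the selected costs;
- a chance constraint $\Pr[\sum_{v\in X}C_v>\beta]\le p$, where the $C_v\ge0$ are independent and ordered by stochastic dominance;
- any number of knapsack constraints whose costs are consistent with the ranking.

**Reduction to linear maximization.** Feasibility may be hard to test. An approximation algorithm for additive objectives can replace the test.

**Corollary 11.** Let $\mathcal I$ be rank-respecting for a known ranking of constant width. Suppose nonnegative additive functions can be maximized over $\mathcal I$ within a factor $\alpha$ in polynomial time. Then monotone submodular functions can be maximized over $\mathcal I$ within a factor $\alpha(1-1/e-\epsilon)$ in polynomial time. The reduction is deterministic.

*Proof.* For each $X=\{x_1,\dots,x_r\}$ in the archive, set $u(x_i)=f(x_i\mid\{x_1,\dots,x_{i-1}\})$, and set $u=0$ outside $X$. Then $u(X)=f(X)$. By submodularity and monotonicity, $u(Y)\le f(Y)$ for all $Y$.

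Run the additive algorithm on each such $u$, and return the result with the largest value of $f$. By Theorem 3, some archive member $X$ is a feasible $(1-1/e-\epsilon)$-approximation. Its result $Y$ satisfies $f(Y)\ge u(Y)\ge\alpha u(X)=\alpha f(X)$. ∎

The sets of items that can be packed into given bins, of arbitrary number and capacities, form a rank-respecting family with $w=1$. The additive problem over this family has a deterministic polynomial-time approximation scheme (Chekuri & Khanna, 2005). Corollary 11 therefore gives a deterministic $(1-1/e-\epsilon)$-approximation for monotone submodular multiple knapsack. Fairstein et al. (2020) obtained this ratio with a randomized algorithm.

## 6 Conclusions

The order of the costs is enough to prepare one polynomial-size archive that is within $1-1/e-\epsilon$ of optimal for all consistent prices and all budgets. The ratio $1-1/e$ itself requires exponential resources, and so does any constant ratio when no order is known.

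Two questions remain open. The best exponent lies between $\Omega(1/\epsilon)$ and $O(\epsilon^{-2}\log(1/\epsilon))$. We also do not know whether an algorithm driven by bitwise mutation can evolve a universal archive in polynomial time.
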